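# ADEQUATE, PARTIAL AND INADEQUATE LEARNING BY EXPERIMENTATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An agent who discounts the future repeatedly chooses an action and observes its payoff without noise. His prior over payoff functions is a stationary Gaussian field, in any dimension. We find two thresholds for his long-run success. He reaches the true optimum with probability one if and only if the prior satisfies the Denjoy–Carleman condition for quasi-analyticity. Among Matérn priors of non-integer smoothness, the probability of success tends to one with patience if the payoff function has two derivatives. If it has fewer, a sufficiently patient agent almost surely fails to reach any interior local maximum, even when the payoff function is continuously differentiable.

Keywords: Learning, Experimentation, Gaussian priors.

## 1 Introduction

An agent faces the same unknown payoff function in every period. He picks an action, observes exactly what it pays, and revises his beliefs. Since he discounts the future, there is a limit to what he will pay for information. Does he find the best action in the end?

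Aghion, Bolton, Harris and Jullien (1991), henceforth ABHJ, distinguish three answers. Learning is *adequate* if the agent's payoff converges to the true maximum with probability one, *inadequate* if it does so with probability zero, and *partial* otherwise. They prove that learning is adequate when the payoff function is analytic, or smooth and quasiconcave, and they construct examples in which it is inadequate. They ask which outcome is typical, and they argue that local properties of the payoff function should decide the matter. But sufficient conditions and constructed examples do not say where the boundaries between the three outcomes lie.

We locate these boundaries for the standard models of an unknown function, namely stationary Gaussian fields. Suppose for the moment that the actions form a torus, so that there are no corner solutions. Let the Fourier coefficient of the payoff function at frequency $n$ have variance $e^{-\omega(|n|)}$, where $\omega$ satisfies a mild regularity condition. We show that:

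(a) whatever the discount factor, learning is adequate if and only if $\int_1^\infty \omega(u)u^{-2}du=\infty$;

(b) if this integral converges and the payoff function is twice continuously differentiable, then learning is partial, and the probability of success tends to one with the discount factor;

(c) if the prior is a Matérn field of smoothness $\nu<2$, $\nu\neq1$, then learning is inadequate for every discount factor close enough to one. Indeed the limiting action is almost surely not a local maximum.

Three familiar priors thus give the three outcomes to a patient agent. Learning is adequate for the squared exponential covariance, partial for the Matérn $5/2$ covariance, and inadequate for the Matérn $3/2$ covariance. In the last case the payoff function is continuously differentiable. The concluding section of ABHJ suggests that this is enough to bring the agent to a local optimum. He does reach a stationary point, but it is almost surely not a local optimum.

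Statements (a) and (b) build on the local experimentation argument of ABHJ. Statement (c) is the main result, and the intuition for it is as follows. A rough function has new peaks at every scale. To hit the top exactly, the agent must sample the surroundings of his best action ever more thoroughly, including places that he expects to pay less.

It is not obvious that he will refuse to do so. When $1<\nu<2$, an experiment at distance $r$ from the best action costs about $r^\nu$, but it can change the estimated slope by about $r^{\nu-1}$. Its bearing on distant actions may therefore be worth far more than it costs. We show that this motive defeats itself. A patient agent attends to the coarse scales first, and the observations he makes there screen distant actions from anything he might learn at finer scales. Thorough sampling is then no longer worth its cost.

The possibility of incomplete learning goes back to Rothschild (1974), McLennan (1984) and Easley and Kiefer (1988). Kaji, Kandori and Yamamoto (2026) prove that it occurs almost surely, at regular parameters, in a Gaussian linear regression. In these papers observations are noisy. Noise-free experimentation on a Brownian path is studied by Jovanovic and Rob (1990), Callander (2011), Garfagnini and Strulovici (2016) and Wong (2025); see the survey by Bardhi and Callander (2026). These four papers exploit the Markov property of Brownian motion, which our priors generally lack.

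Gaussian priors are also standard in global optimisation; see Vazquez and Bect (2010), de Freitas, Smola and Zoghi (2012) and Yarotsky (2013). There one studies a prescribed algorithm. Our agent solves an infinite-horizon dynamic programme, for which no explicit solution is available.

Section 2 describes the model. Sections 3, 4 and 5 prove (a), (b) and (c) respectively, and Section 6 concludes. Two lemmas are proved in the Appendix.

## 2 The Model

Let $\mathbb T=\mathbb R^d/2\pi\mathbb Z^d$, and let $B(x,r)$ denote a closed ball. We assume throughout:

(A1) the action set $X$ is either $\mathbb T$, or a closed box in $\mathbb T$ with sides of length in $(0,2\pi)$;

(A2) the payoff function $f$ is a random element of $C(\mathbb T)$ with $E\|f\|_\infty<\infty$.

In period $t\ge1$ the agent chooses $x_t\in X$ as a function of his past observations, and observes $f(x_t)$. He maximises $E[(1-\delta)\sum_t\delta^{t-1}f(x_t)]$, where $0<\delta<1$.

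For $t\le\infty$, let $S_t$ be the set of actions tried in the first $t$ periods, $\mathcal F_t$ the resulting information, $E_t$ the conditional expectation and $Q_t$ the posterior. Put

$$\mu_t=E_tf,\qquad m_t=\max_X\mu_t,\qquad M=\max_X f .$$

Let $v_t$ be the value of the problem with prior $Q_t$. Three non-negative quantities describe the agent's position at date $t$:

$$c_t=m_t-\mu_t(x_{t+1}),\qquad Z_t=v_t-m_t,\qquad I_t=E_tv_{t+1}-v_t .$$

They are the cost of his next experiment, the value of being able to experiment at all, and the value of the information that the next experiment yields.

ABHJ point out that an optimal strategy need not exist when there is no noise. We therefore work with a wider class. Call a strategy *admissible* if there is a constant $\Lambda$ such that

$$c_t+Z_t\le\Lambda I_t\quad\text{a.s. for all }t. \tag{2.1}$$

At $x_{t+1}$ the maximand in the Bellman equation falls short of $v_t$ by $(1-\delta)(c_t+Z_t)-\delta I_t$. Hence *every optimal strategy is admissible*. So is any strategy which, for a fixed $\theta\in(0,1)$, keeps this shortfall at most $\theta(1-\delta)Z_t$. Such strategies exist by measurable selection, because a myopic action has no shortfall when $Z_t=0$. They are arbitrarily close to optimal when $\theta$ is small. All our theorems hold for every admissible strategy.

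**Lemma 2.1** With probability one, $\mu_t\to\mu_\infty$ uniformly, and $m_t$, $v_t$ and $f(x_t)$ all converge to $m_\infty$. Moreover $Em_\infty\ge v_0$.

**Proof** The martingale $\mu_t$ converges in $C(\mathbb T)$, almost surely and in mean. Since $v_t\le E_tM$, summing (2.1) gives $\sum_tE(c_t+Z_t)<\infty$. So $c_t$ and $Z_t$ tend to zero, almost surely and in mean. Next, $f(x_{t+1})=\mu_{t+1}(x_{t+1})$ differs from $m_t-c_t$ by at most $\|\mu_{t+1}-\mu_t\|_\infty$. Finally $Ev_t$ is non-decreasing. □

Fix any $\mathcal F_\infty$-measurable limit point $x_\infty$ of the actions. Then $f(x_\infty)=\mu_\infty(x_\infty)=m_\infty$. The probability of success is

$$p^*=P(m_\infty=M).$$

Learning is adequate, partial or inadequate according as $p^*=1$, $0<p^*<1$ or $p^*=0$.

Except in Section 3.1, we also assume:

(G) $f$ is a centred Gaussian field with covariance $\sum_{n\in\mathbb Z^d}\lambda_n\cos n\cdot(x-y)$, where $\lambda_n=e^{-\omega(|n|)}$. The function $\omega$ is non-decreasing, $\omega(e^u)$ is convex in $u$, and $\sum|n|^a\lambda_n<\infty$ for some $a>0$.

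The *Matérn prior of smoothness* $\nu>0$ has $\lambda_n$ proportional to $(\kappa^2+|n|^2)^{-\nu-d/2}$, where $\kappa>0$. Its paths have continuous derivatives of every order less than $\nu$.

Let $H$ be the Cameron–Martin space of the prior, with norm $\|g\|^2=\sum|\hat g(n)|^2/\lambda_n$. Let $H_S$ be the subspace of functions vanishing on $S$. Although actions are chosen adaptively, $Q_t$ is Gaussian with mean $\mu_t$ and Cameron–Martin space $H_{S_t}$, for every $t\le\infty$ (Bect, Bachoc and Ginsbourger (2019)). In particular the posterior standard deviation of $f(x)$ is

$$\sigma_t(x)=\max\{g(x):g\in H_{S_t},\ \|g\|\le1\}. \tag{2.2}$$

## 3 Adequate Learning Results

### 3.1 What local experiments reveal

The following lemma extracts the idea behind Theorem 3.1 of ABHJ: finitely many derivatives at the limiting action can be measured almost free of charge, so they can have no remaining value. The prior need not be Gaussian.

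**Lemma 3.1** Suppose that $f\in C^q$ a.s. Let $J_q$ list the derivatives of $f$ at $x_\infty$ up to order $q$, and put $g_q=E[f\mid\mathcal F_\infty,J_q]$. Then $\max_Xg_q=g_q(x_\infty)=m_\infty$ a.s.

**Proof** Fix $z_1,\dots,z_p\in X$. At date $t$ the agent could try these actions and then repeat the myopically best action for ever. This plan is worth at most $v_t$. Letting $t\to\infty$, and using martingale convergence and Lemma 2.1, we obtain

$$E_\infty\max_XE[f\mid\mathcal F_\infty,f(z_1),\dots,f(z_p)]\le m_\infty+\delta^{-p}\max_i\,(m_\infty-\mu_\infty(z_i)).$$

Almost surely this holds for all tuples of rational points at once. Fix such a history and work under $Q_\infty$.

Take rational grids of $p=(q+1)^d$ points in $X$ that shrink to $x_\infty$. The right-hand side tends to $m_\infty$, and the vectors $Y_n$ of difference quotients on these grids converge to $J_q$. So, for any finite set of actions $w_i$ and continuous weights $\varphi_i\ge0$ summing to one,

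$$E_\infty\sum_i\varphi_i(J_q)f(w_i)=\lim_nE_\infty\sum_i\varphi_i(Y_n)f(w_i)\le m_\infty .$$

Rules of this kind approximate the payoff of any measurable rule based on $J_q$. Hence $E_\infty\max_X g_q\le m_\infty$. Since $g_q(x_\infty)=f(x_\infty)=m_\infty$, the lemma follows. □

**Theorem 3.1** Suppose that the prior is carried by a Borel set of $C^\infty$ functions, no two of which have the same Taylor series at any point of $X$. Then learning is adequate.

**Proof** An injective Borel map between standard Borel spaces has a Borel inverse. So, under $Q_\infty$, $f$ is a measurable function of $(J_q)_{q\ge0}$. Hence $g_q\to f$ uniformly, and Lemma 3.1 gives $M=m_\infty$. □

### 3.2 The Gaussian case

**Theorem 3.2** Suppose that (G) holds. Then learning is adequate if and only if

$$\int_1^\infty\frac{\omega(u)}{u^2}\,du=\infty. \tag{3.1}$$

We use two classical facts (Koosis (1988), Chapter IV).

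The first is the Denjoy–Carleman theorem in Ostrowski's form. Suppose that $|g^{(q)}|\le CM_q$ on an interval for all $q$, and that $T(u)=\sup_qu^q/M_q$ satisfies $\int_1^\infty u^{-2}\log T(u)\,du=\infty$. Then $g$ is zero if its Taylor series vanishes at one point.

The second is due to Paley and Wiener. Suppose that $W\ge0$ is non-decreasing and $\int_1^\infty W(u)u^{-2}du<\infty$. Then every interval supports a non-zero continuous function whose Fourier transform is $O(e^{-W(|u|)})$.

**Proof** Suppose that (3.1) holds. Convexity then implies $\omega(u)/\log u\to\infty$. The prior is therefore carried by the linear space of functions with $\hat g(n)=O(e^{-\omega(|n|)/4})$. Along any line, the $q$th derivative of such a function is bounded by a constant times

$$M_q=\sup_{w\ge1}w^qe^{-\omega(w)/8}.$$

Given $u\ge1$, let $q$ be the integer part of a subgradient of $t\mapsto\omega(e^t)/8$ at $\log u$. Then $M_q\le u^{q+1}e^{-\omega(u)/8}$, and so $T(u)\ge e^{\omega(u)/8}/u$. By the first fact, Theorem 3.1 applies.

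Suppose that (3.1) fails. Apply the second fact with $W(u)=\omega(\sqrt d\,u)^++d\log(1+u)$, and take a product over the coordinates. This shows that every ball supports a non-zero member of $H$.

Let $U$ be an open ball about $x_1$ whose closure does not contain $X$. The prior has full support in $C(\mathbb T)$, so with positive probability $f<f(x_1)$ on $X\setminus U$. On this event only finitely many actions lie outside $U$, because $f(x_t)\to m_\infty\ge f(x_1)$. Some ball in $X$ then misses $S_\infty$, and by (2.2) $\sigma_\infty$ is positive somewhere in $X$. Whenever that is so, $Q_\infty(M>m_\infty)>0$. Hence $p^*<1$. □

For example, learning is adequate if $\omega(u)=u/\log u$ for large $u$, although $f$ is then almost surely not analytic. It is not adequate if $\omega(u)=u/(\log u)^2$ for large $u$.

## 4 Partial Learning with a Smooth Payoff Function

**Theorem 4.1** Suppose that (G) holds, that (3.1) fails, and that $f\in C^2$ a.s. Then learning is partial. Moreover $p^*\to1$ as $\delta\to1$, uniformly over admissible strategies.

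**Proof** Theorem 3.2 gives $p^*<1$. By Fernique's theorem $\|f\|_{C^2}$ is integrable. So the function $g_2$ of Lemma 3.1 is $C^2$, with the same first and second derivatives at $x_\infty$ as $f$. It follows that $x_\infty$ satisfies the first- and second-order necessary conditions for maximising $f$.

With positive probability these conditions are sufficient, since the prior has full support in $C^2(\mathbb T)$. If $X$ is a box, it is enough that $f$ have a negative definite Hessian on $X$. If $X=\mathbb T$, it is enough that $f$ be $C^2$-close to the sum of the cosines of the coordinates. Hence $p^*>0$.

For the last claim, note that the critical points of $f$ are almost surely non-degenerate. Indeed, near any point $z$, the critical points of $f(y)+\sum_ia_i\sin(y_i-z_i)$ solve $F(y)=a$, where $F_i(y)=-\partial_if(y)/\cos(y_i-z_i)$. By Sard's theorem they are non-degenerate for almost every $a$, and each such perturbation leaves the null sets of the prior unchanged. The same argument applies on each coordinate subtorus containing a face of $X$.

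So $m_\infty$ belongs to a finite set determined by $f$. There is therefore a random variable $D>0$, depending only on $f$, such that $M-m_\infty$ is either zero or at least $D$. Now $E(M-m_\infty)\le EM-v_0$. This tends to zero as $\delta\to1$, because the agent could try a fine finite net and keep the best point (compare Theorem 4.3 of ABHJ). Hence $p^*\to1$. □

The theorem covers every Matérn prior with $\nu>2$.

## 5 Inadequate Learning with a Rough Payoff Function

**Theorem 5.1** Suppose that the prior is Matérn with $\nu\in(0,1)\cup(1,2)$. There is $\delta_0<1$, depending only on the prior, such that for every $\delta\in[\delta_0,1)$,

$$P(x_\infty\text{ is interior to }X\text{ and is a local maximum of }f)=0 .$$

In particular, if $X=\mathbb T$ then learning is inadequate.

If $X$ is a box, the agent can thus succeed only at a corner solution.

Put $r_k=2^{-k}$, and refer to $k$ as a *scale*. Fix $\alpha$ with $0<\alpha<\min(\nu,1)$, and let $[g]_{\alpha,B}$ be the $\alpha$-Hölder seminorm on $B$. Say that $S$ is *$\eta$-dense in* $B(z,r)$ if every point of this ball is within $\eta r$ of $S$. The symbol $\lesssim$ hides constants that depend only on the prior. A smooth bump of height one, rescaled to radius $r\le1$, has norm $\lesssim r^{-\nu}$. So (2.2) gives

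$$\sigma_t(w)\gtrsim r^\nu\quad\text{if }\operatorname{dist}(w,S_t)\ge r. \tag{5.1}$$

### 5.1 The value of one experiment

For finite $S$ and $x\notin S$, let $e_{x,S}$ be the unit vector of $H_S$ that is orthogonal to $H_{S\cup\{x\}}$ and positive at $x$. Then

$$\langle g,e_{x,S}\rangle=g(x)/e_{x,S}(x)\quad\text{for }g\in H_S. \tag{5.2}$$

Put $e_{x,S}=0$ if $x\in S$. Bayes' rule takes the form

$$\mu_{t+1}=\mu_t+\xi_{t+1}e_{x_{t+1},S_t}, \tag{5.3}$$

where the $\xi_t$ are independent standard normal variables. When an action is repeated, $\xi_{t+1}$ is an extraneous draw that carries no information.

Without noise, an observation can matter greatly for the interpretation of later ones, even if it hardly moves the posterior mean. The first lemma controls this effect.

**Lemma 5.1** Let $A_t$ be the supremum of $\|e_{x_{t+1},S}\|_\infty$ over finite sets $S\supset S_t$. Then $I_t\le2A_t/(1-\delta)$.

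**Proof** Write $x=x_{t+1}$. We claim that, for every finite $S\supset S_t$ and every $y$,

$$\|e_{y,S\cup\{x\}}-e_{y,S}\|_\infty\le2A_t. \tag{5.4}$$

This is clear if $x\in S$, $y\in S$ or $y=x$. Otherwise put

$$a=e_{y,S},\quad b=e_{x,S\cup\{y\}},\qquad a'=e_{y,S\cup\{x\}},\quad b'=e_{x,S}.$$

The pairs $(a,b)$ and $(a',b')$ are orthonormal bases of the plane $H_S\ominus H_{S\cup\{x,y\}}$. By (5.2), $\langle a,a'\rangle>0$ and $\langle b,b'\rangle>0$. So one basis is obtained from the other by a rotation through an angle $|\theta|<\pi/2$. Hence $a'-a=\pm\tan(\theta/2)(b+b')$, which proves (5.4).

Let $v(\mu,S)$ be the value of the Gaussian prior with mean $\mu$ and Cameron–Martin space $H_S$. By (5.3), a strategy can be described as a rule that chooses actions as functions of the past $\xi$'s. Use the same rule and the same $\xi$'s starting from $(\mu_t,S_t)$ and from $(\mu_t,S_t\cup\{x\})$. The actions coincide. By (5.4), after $n$ periods the expected uniform distance between the two posterior means is at most $2A_tn$. Therefore

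$$v(\mu_t,S_t\cup\{x\})-v(\mu_t,S_t)\le(1-\delta)\sum_n\delta^n\,2A_tn=\frac{2\delta A_t}{1-\delta}.$$

The same description shows that $v$ is 1-Lipschitz in $\mu$ for the uniform norm. So replacing $\mu_t$ by $\mu_{t+1}$ adds at most $A_t$ in expectation. □

### 5.2 Screening

The next lemma bounds the influence of a local observation on distant actions. Measured against the natural amplitude $r_k^\nu$, this influence always decays geometrically from one scale to the next. It decays much faster across scales that are densely sampled.

**Lemma 5.2** There are $\gamma\in(0,\nu)$ and $\eta_0\in(0,1)$ with the following property. Let $S$ be finite and $\frac14$-dense in $B(z,r_l)$, where $l\ge1$. Let $0\le i\le l$. Let $g\in H_S$, with $\|g\|\le1$, be orthogonal to every member of $H_S$ that vanishes on $B(z,r_i)$. Then:

(a) $[g]_{\alpha,B(z,r_k)}\lesssim r_k^{\nu-\alpha}2^{-\gamma(i-k)}$ for $0\le k\le i$;

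(b) $\|g\|_\infty\lesssim\max_{0\le k\le i}r_k^\nu\,2^{-\gamma(i-k)-\nu n(k)}$, where $n(k)$ is the number of scales $p\in(k,i]$ such that $S$ is $\eta_0$-dense in $B(z,r_p)$.

**Proof** See Appendix. □

This is a form of the screening effect in kriging (M. L. Stein (2002)). The cut-off technique in its proof descends from the hole-filling argument of Widman (1971), and has been used for evenly spread designs by Målqvist and Peterseim (2014) and Owhadi and Scovel (2019). Here the design is chosen by the agent and may cluster arbitrarily.

### 5.3 Most scales are well behaved

Write $\Delta_hg(y)=g(y+h)+g(y-h)-2g(y)$, and define

$$O_k(g,x)=\sup\left\{\frac{|\Delta_hg(y)|}{r_k^{\nu-\alpha}|h|^\alpha}:\ |y-x|\le4r_k,\ 0<|h|\le4r_k\right\}.$$

For such $y$ and $h$, and any $m\ge g(y-h)$, we have

$$m-g(y+h)\le2\,(m-g(y))+O_k(g,x)\,r_k^{\nu-\alpha}|h|^\alpha. \tag{5.5}$$

So a function of moderate oscillation cannot fall steeply from a point near its top.

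Say that $S$ is *anchored at* $(x,k)$ if it is $\frac14$-dense in some ball $B(z,r_l)$ with $l\ge k$ and $|z-x|\le r_k$. A scale $k\ge4$ is *$K$-good at* $x$ if $O_k(f,x)\le K$, and if also $O_k(\mu_t,x)\le K$ at every finite date at which $S_t$ is anchored at $(x,k)$. It is *$\zeta$-flat at* $x$ if $|\Delta_hf(x)|\le\zeta r_k^\nu$ for $h=(r_k,0,\dots,0)$.

Let $G_N$ be a set of $\lesssim2^{dN}$ points that comes within $r_N$ of every point of $\mathbb T$.

**Lemma 5.3** Let $\varepsilon>0$. There are $K\ge1$ and $\zeta>0$, depending only on $\varepsilon$ and the prior, such that under any strategy the following holds with probability tending to one as $N\to\infty$. For every $x\in G_N$, at most $\varepsilon N/16$ of the scales $4,\dots,N$ fail to be $K$-good at $x$, and at most $N/8$ of them are $\zeta$-flat at $x$.

**Proof** See Appendix. □

From now on $\varepsilon=\gamma/\nu<1$, and $K$ and $\zeta$ are the corresponding constants.

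### 5.4 The agent leaves gaps

For $\rho>0$, let $\Omega_\rho$ be the event that $B(x_\infty,\rho)\subset X$ and $f\le m_\infty$ on this ball. Call a scale $k\ge1$ *bad at* $x$ if it is not $K$-good there or if $9r_k>\rho$. Call $j$ *regular at* $x$ if, for every $0\le k<j$, at most $\varepsilon(j-k)$ of the scales in $(k,j]$ are bad. A regular scale is not itself bad.

**Lemma 5.4** There is $\delta_0<1$, depending only on the prior, such that for $\delta\ge\delta_0$ there is an integer $L$, depending also on $\delta$ and $\Lambda$, with the following property. Almost surely on $\Omega_\rho$, if $|x-x_\infty|\le r_j$ and $j$ is regular and not $\zeta$-flat at $x$, then some point of $B(x_\infty,3r_j)$ is at distance more than $r_{j+L}/20$ from $S_\infty$.

**Proof** Fix $\eta\le\eta_0$ with $2K\eta^\alpha\le\zeta/4$. Put $l=j+L$, and suppose that there is no such point. We obtain a contradiction for large $L$. We apply (5.5) only at scales that are not bad, so all the points involved lie in $B(x_\infty,\rho)$.

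*Step 1: an experiment at a low point.* Since $j$ is not flat and $f\le m_\infty$ nearby, there is $z$ with $|z-x|\le r_j$ and

$$m_\infty-f(z)\ge\zeta r_j^\nu/2. \tag{5.6}$$

By compactness there is a first date $t_0$ at which $S_{t_0}$ is $\frac14$-dense in $B(z,r_l)$. Some ball of radius $r_l/4$ centred in $B(z,r_l)$ misses $S_{t_0-1}$. That ball contains at most one point of $S_{t_0}$ but, by our supposition, at least two points of $S_\infty$. So there is a date $t$ such that

$$S_t\text{ is }\tfrac14\text{-dense in }B(z,r_l)\quad\text{and}\quad x_{t+1}\in B(z,2r_l).$$

In particular $S_t$ is anchored at $(x,k)$ for all $k\le j$. Put

$$u=c_t+Z_t+2^{-\alpha L}r_j^\nu,$$

and choose $y\in S_t$ within $r_l/4$ of $z$. Applying (5.5) to $\mu_t$ at $x_{t+1}$, at scale $j$, gives

$$0\le m_t-f(y)\le3Ku. \tag{5.7}$$

*Step 2: the coarse scales have been sampled.* We claim that there is $C_1\ge1$, depending only on the prior, with the following property. If $k\le j$ is not bad and $r_k^\nu\ge C_1u$, then every $w\in B(z,2r_k)$ is within $\eta r_k$ of $S_t$.

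By (5.5), $m_t-\mu_t(w)\le2c_t+3Kr_k^\nu\le5Kr_k^\nu$. If $w$ were further than $\eta r_k$ from $S_t$, then (5.1) would give

$$E_t(f(w)-m_t)^+\ge\beta r_k^\nu,$$

for a constant $\beta>0$ depending only on the prior. The agent could try $w$, and then use the better of $w$ and $y$ for ever. Together with (5.7), this shows that

$$Z_t\ge\big(\delta\beta-5K(1-\delta)\big)r_k^\nu-3Ku .$$

Choose $\delta_0$ so that the bracket is at least $\beta/2$ for $\delta\ge\delta_0$. Since $Z_t\le u$, this is impossible if $C_1>8K/\beta$. The claim follows.

*Step 3: the experiment is worth little.* Let $k_0$ be the largest $k\in[0,j]$ with $r_k^\nu\ge C_1u$, or zero if there is none. Then $r_{k_0}^\nu\lesssim u+r_j^\nu$.

For any finite $S\supset S_t$, Lemma 5.2 applies to $e_{x_{t+1},S}$ with $i=l-1$. Step 2 and the regularity of $j$ give

$$n(k)\ge k_0-k-\varepsilon(j-k)\quad\text{for }k<k_0.$$

Since $\nu\varepsilon=\gamma$, each term with $k<k_0$ in Lemma 5.2(b) is at most $r_{k_0}^\nu2^{-\gamma(i-j)}$. The same bound is immediate for $k_0\le k\le j$, and it holds for $k>j$ because $\gamma<\nu$. Therefore

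$$A_t\lesssim2^{-\gamma L}(u+r_j^\nu).$$

By (2.1) and Lemma 5.1, $c_t+Z_t\le2\Lambda A_t/(1-\delta)$. Absorbing the term in $u$, we obtain $u\le o(1)\,r_j^\nu$. Here $o(1)$ tends to zero as $L\to\infty$, at a rate depending only on the prior, $\delta$ and $\Lambda$.

*Step 4: the contradiction.* For large $L$, Step 2 now applies with $k=j$. Since $x_\infty\in B(z,2r_j)$, some $y'\in S_t$ is within $\eta r_j$ of $x_\infty$. Applying (5.5) to $f$ at $x_\infty$ gives

$$m_\infty-m_t\le m_\infty-f(y')\le K\eta^\alpha r_j^\nu .$$

Applying it to $f$ at $y$, and using (5.7),

$$m_\infty-f(z)\le2(m_\infty-f(y))+K2^{-\alpha L}r_j^\nu\le(\zeta/4+o(1))\,r_j^\nu .$$

This contradicts (5.6). □

It remains to show that so many gaps cannot all be free of better actions.

**Proof of Theorem 5.1** It suffices to show that $P(\Omega_\rho)=0$ for each $\rho>0$. Whenever $B(x_\infty,3r_j)$ contains a point further than $r_{j+L}/20$ from $S_\infty$, choose one such point $w_j$, measurably with respect to $\mathcal F_\infty$. Let $\Omega_{\rho,j}$ be the event that $\Omega_\rho$ occurs, that $w_j$ exists, and that $f(w_j)\ge m_\infty-3Kr_j^\nu$.

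We first show that $P(\Omega_{\rho,j})\to0$. Condition on $\mathcal F_\infty$, so that $m_\infty$, $x_\infty$ and $w_j$ are constants. Let $\varphi_j\ge0$ be a bump of radius $r_{j+L}/20$, with maximum $4Kr_j^\nu$ at $w_j$. Then $\varphi_j\in H_{S_\infty}$, and $\|\varphi_j\|$ is bounded independently of $j$. For large $j$, if $\Omega_{\rho,j}$ occurs then $f+\varphi_j$ belongs to

$$D_j=\Big\{g:\ m_\infty<\max_{B(x_\infty,\rho)}g\le m_\infty+4Kr_j^\nu\Big\}.$$

The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$P(\Omega_{\rho,j}\mid\mathcal F_\infty)\le e^{\|\varphi_j\|^2/2}\,Q_\infty(D_j)^{1/2}.$$

The sets $D_j$ decrease to the empty set. So $P(\Omega_{\rho,j})\to0$ by bounded convergence.

Now suppose that $\Omega_\rho$ and the event of Lemma 5.3 both occur, with $N$ large. Take $x\in G_N$ within $r_N$ of $x_\infty$. At most $\varepsilon N/8$ of the scales $1,\dots,N$ are bad at $x$. Each irregular scale is the right end of an interval in which the proportion of bad scales exceeds $\varepsilon$. Working from the right, as in the lemma of Pliss (1972), we can cover the irregular scales by disjoint intervals of this kind. Hence at most $N/8$ scales are irregular.

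At most $N/8$ scales are flat. So at least $N/4$ scales $j\in(N/2,N]$ satisfy the hypotheses of Lemma 5.4. For each of them $w_j$ exists, and (5.5) applied to $f$ at $x_\infty$ shows that $\Omega_{\rho,j}$ occurs. Therefore

$$P(\Omega_\rho)\le o(1)+\frac4N\sum_{N/2<j\le N}P(\Omega_{\rho,j}),$$

and the right-hand side tends to zero. □

## 6 Conclusion

For Gaussian priors, local properties of the payoff function do govern the outcome of experimentation, and two properties turn out to be decisive. Quasi-analyticity separates adequate learning from the other outcomes. Among Matérn priors of non-integer smoothness, the existence of a second derivative separates partial from inadequate learning.

The second threshold cannot be seen in the limiting value of the problem. For every $\nu$, the agent's expected payoff tends to the complete-information payoff as $\delta\to1$. Yet, on the torus, his probability of finding the optimum tends to one if $\nu>2$, and is eventually exactly zero if $\nu<2$, $\nu\ne1$.

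Some cases remain open. We have not settled $\nu=1$ or $\nu=2$, nor $\nu<2$ with $\delta<\delta_0$. In these cases we have proved only that learning is not adequate. Patience enters the argument at a single point, Step 2 of Lemma 5.4, where it ensures that the screening observations have been made.

## Appendix

Put $s=\nu+d/2$, so that $H$ is the Sobolev space of order $s$. Let $\Gamma$ be the Fourier multiplier $\lambda_n^{-1/2}$. With normalised Lebesgue measure, $\|g\|=\|\Gamma g\|_2$. Let $|g|_{s,U}$ be the Sobolev–Slobodeckij seminorm of order $s$ on $U$. We use three standard facts.

First, write $g=\sum_{p\ge0}g_p$, where $g_0$ contains the frequencies $|n|\le1$ and, for $p\ge1$, $g_p$ contains those with $2^{p-1}<|n|\le2^p$. Then $\sum\|g_p\|^2=\|g\|^2$, and the Cauchy–Schwarz inequality gives

$$\|\nabla^qg_p\|_\infty\lesssim2^{p(q-\nu)}\|g_p\|,\qquad q=0,1,2. \tag{A.1}$$

Secondly, if $u$ is supported in a ball of radius $r\le2$, then $\|u\|$ is comparable to $|u|_{s,\mathbb R^d}$. By scaling and the Sobolev embedding,

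$$\|u\|_\infty+r^\alpha[u]_\alpha\lesssim r^\nu\|u\|. \tag{A.2}$$

With $r=1$ this inequality holds for every $u\in H$.

Thirdly, $\Gamma^2$ is a pseudodifferential operator of order $2s$, so its kernel is $O(|x-y|^{-d-2s})$ off the diagonal (E. M. Stein (1993), Chapter VI). If the supports of $u$ and $u'$ are at distance $r>0$, it follows that

$$|\langle u,u'\rangle|\lesssim r^{-2d-2\nu}\|u\|_1\|u'\|_1. \tag{A.3}$$

### Proof of Lemma 5.2

Take $z=0$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one for $|x|\le1$ and to zero for $|x|\ge2$. Put $\chi_k(x)=\chi(x/r_k)$, and define a partition of unity by

$$\psi_0=1-\chi_0,\qquad\psi_k=\chi_{k-1}-\chi_k\quad(1\le k\le l),\qquad\psi_{l+1}=\chi_l .$$

For $1\le k\le l$, $\psi_k$ is supported in $r_k\le|x|\le4r_k$.

*Step 1: a Hardy inequality.* We show that

$$\sum_{k=0}^{l+1}\|\psi_kh\|^2\lesssim\|h\|^2\quad\text{for all }h\in H_S. \tag{A.4}$$

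Let $\Pi$ be the Taylor polynomial of $h$ at $0$ of degree $q=\lfloor\nu\rfloor\in\{0,1\}$. Put $R_k=r_k^{-\nu}\sup_{B(0,5r_k)}|h-\Pi|$. Apply (A.1) to the Taylor remainder of $h_p$ when $p\le k$, and separately to $h_p$ and its Taylor polynomial when $p>k$. This gives

$$R_k\lesssim\sum_{p\le k}2^{-(k-p)(q+1-\nu)}\|h_p\|+\sum_{p>k}2^{-(p-k)(\nu-q)}\|h_p\|.$$

As $\nu$ is not an integer, both exponents are positive, and $\sum R_k^2\lesssim\|h\|^2$.

On $S\cap B(0,2r_l)$ we have $|\Pi|\le r_l^\nu R_l$. Since $\Pi$ is affine, $r_l|\nabla\Pi|\le\sup_{B(0,r_l)}|\Pi|$. The $\frac14$-density of $S$ therefore gives $\sup_{B(0,r_l)}|\Pi|\le\frac43r_l^\nu R_l$. Hence

$$r_k^{-\nu}\sup_{B(0,5r_k)}|h|\lesssim R_k+2^{-(\nu-q)(l-k)}R_l,\qquad1\le k\le l+1,$$

and the squares of these numbers sum to $\lesssim\|h\|^2$.

Let $U_k=\{r_k/2<|x|<5r_k\}$ for $1\le k\le l$, and $U_{l+1}=\{|x|<5r_{l+1}\}$. On a fixed smooth bounded domain, the Sobolev norm is equivalent to the sum of the seminorm and the $L^2$ norm. Rescaling gives

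$$\|\psi_kh\|\lesssim|h|_{s,U_k}+r_k^{-\nu}\sup_{U_k}|h| .$$

The $U_k$ have bounded overlap, so $\sum|h|_{s,U_k}^2\lesssim\|h\|^2$. Also $\|\psi_0h\|\lesssim\|h\|$. This proves (A.4).

*Step 2: the basic inequalities.* Put $a_k=\|\psi_kg\|$ and $T_k^2=\sum_{p\le k}a_p^2$, with $T_{-1}=0$. By (A.4), $T_{l+1}\lesssim1$. We have

$$|\langle\psi_pg,\psi_{p'}g\rangle|\lesssim2^{-(d+\nu)|p-p'|}a_pa_{p'}. \tag{A.5}$$

For $|p-p'|\le2$ this is the Cauchy–Schwarz inequality. Otherwise it follows from (A.2) and (A.3).

For $k\le i$, the function $(1-\chi_k)g$ belongs to $H_S$ and vanishes on $B(0,r_i)$. It is therefore orthogonal to $g$. It also agrees with $g$ on the support of $\psi_p$ for $p<k$. Applying (A.4) to it gives

$$T_{k-1}^2\lesssim\|(1-\chi_k)g\|^2=-\sum_{p\le k<p'}\langle\psi_pg,\psi_{p'}g\rangle. \tag{A.6}$$

*Step 3: decay across all scales.* By (A.5) and (A.6),

$$T_k^2\lesssim\sum_p2^{-|p-k|}a_p^2\quad\text{for }k\le i.$$

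Let $m\ge2$ be an integer. Multiply by $2^{(i-k)/m}$ and sum over $0\le k\le i$. With $C$ independent of $m$, we obtain

$$\frac m2\sum_{p\le i-m}2^{(i-p)/m}a_p^2\le C\sum_p2^{(i-p)^+/m}a_p^2 .$$

Fix $m\ge4C$ and absorb the terms with $p\le i-m$ into the left-hand side. The remaining terms sum to $\lesssim1$. So, with $\gamma_1=1/(2m)$,

$$a_k\lesssim2^{-\gamma_1(i-k)}\quad\text{for }k\le i. \tag{A.7}$$

*Step 4: decay across dense scales.* Let $b$ be a large integer. Call $k$ *screened* if $b+2\le k\le i-b$ and $S$ is $\eta_0$-dense in $B(0,r_{k-b-2})$. For such $k$ put

$$u=\sum_{|p-k|\le b}\psi_pg=(\chi_{k-b-1}-\chi_{k+b})g .$$

This function is supported in $B(0,r_{k-b-2})$ and vanishes on $S$. The Hölder bound in (A.2) gives

$$\|u\|_2\le C_b\,\eta_0^\alpha r_k^s\|u\|.$$

For every $\theta>0$ there is $C_\theta$ such that

$$|\lambda_n^{-1/2}-\lambda_{n'}^{-1/2}|\le\theta\lambda_{n'}^{-1/2}+C_\theta|n-n'|^s .$$

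Also $\sum|\hat\chi_k(n)|\lesssim1$ and $\sum|n|^s|\hat\chi_k(n)|\lesssim r_k^{-s}$. By Young's inequality,

$$\|\Gamma(\chi_ku)-\chi_k\Gamma u\|_2\lesssim\theta\|u\|+C_\theta r_k^{-s}\|u\|_2 .$$

For fixed $b$, the left-hand side is therefore $o(1)\|u\|$ as $\eta_0\to0$, uniformly in $k$, $S$ and $g$. Since $\int\chi_k(1-\chi_k)|\Gamma u|^2\ge0$, it follows that

$$-\langle(1-\chi_k)u,\chi_ku\rangle\le o(1)\|u\|^2 .$$

The left-hand side here is the contribution to (A.6) of the pairs with both indices in $[k-b,k+b]$. Every other pair has $p'-p>b$.

Put $Y_k=\sum_p2^{-s|p-k|}a_p$. Then $\|u\|\le2^{sb}Y_k$. Using (A.5) for the other pairs, with $d+\nu=s+d/2$, we find

$$T_{k-1}^2\lesssim\big(o(1)\,2^{2sb}+2^{-db/2}\big)Y_k^2 .$$

Choosing first $b$ and then $\eta_0$ makes the bracket as small as we please. The terms of $Y_k$ with $p<k$ sum to $\lesssim T_{k-1}$, and can be absorbed. Hence, for any prescribed $\theta'>0$, we may arrange that

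$$T_{k-1}\le\theta'\sum_{p\ge k}2^{-s(p-k)}T_p\quad\text{for every screened }k. \tag{A.8}$$

Put $\nu'=\nu+d/4<s$, and choose $\theta'$ so that $\theta'\sum_{p\ge0}2^{-sp+\nu'(p+1)}\le1$. Let $n'(k)$ count the screened scales greater than $k$. Downward induction gives

$$T_k\le2^{-\nu'n'(k)}T_{l+1}.$$

At a screened scale $k$ the induction uses (A.8) and $n'(k-1)\le n'(p)+p-k+1$. At any other scale it uses $T_{k-1}\le T_k$. Since $n'(k)\ge n(k)-2b-2$, we conclude that

$$a_k\lesssim2^{-\nu'n(k)}\quad\text{for }k\le i. \tag{A.9}$$

*Step 5: conclusion.* Let $\gamma=\min\{\gamma_1(1-\nu/\nu'),(\nu-\alpha)/2\}$. A weighted geometric mean of (A.7) and (A.9) gives

$$a_k\lesssim2^{-\gamma(i-k)-\nu n(k)}\quad\text{for }k\le i.$$

For $k>i$ we have $a_k\lesssim1$. At most three of the $\psi_k$ are non-zero at any point, so (b) follows from (A.2). Only the $\psi_p$ with $p>k$ are non-zero on $B(0,r_k)$, so (A.2) also gives

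$$[g]_{\alpha,B(0,r_k)}\lesssim\sum_{p>k}r_p^{\nu-\alpha}a_p\lesssim r_k^{\nu-\alpha}2^{-\gamma(i-k)}.$$

This is (a). □

### Proof of Lemma 5.3

Fix $x$, write $O_k(g)$ for $O_k(g,x)$, and let $k$ range over $4,\dots,N$. Constants $C$ depend only on the prior. In particular they do not depend on $K$ or on the strategy.

*Step 1: the true payoff function.* Bound $\Delta_hg_p$ by means of second derivatives when $p\le k$, and by means of the $\alpha$-Hölder seminorm when $p>k$. By (A.1),

$$O_k(g)\lesssim\sum_{p\le k}2^{-(k-p)(2-\nu)}\|g_p\|+\sum_{p>k}2^{-(p-k)(\nu-\alpha)}\|g_p\|.$$

Since $\nu<2$, this gives $\sum_kO_k(g)^2\lesssim\|g\|^2$.

Each derivative of the Gaussian field $2^{p\nu}f_p(2^{-p}\,\cdot)$ has variance bounded uniformly in $p$. Its $C^2$ norm on a unit ball therefore has uniformly Gaussian tails. Covering $B(x,8r_k)$ by balls of radius $2^{-p}$, we get

$$E\sup_{B(x,8r_k)}|\nabla^qf_p|\lesssim2^{p(q-\nu)}\big(1+(p-k)^+\big)^{1/2},\qquad q\le2 .$$

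The same summation over $p$ now gives $EO_k(f)\lesssim1$.

Thus $\sum_kO_k(f)$ has mean $\lesssim N$, and Lipschitz constant $\lesssim\sqrt N$ along $H$. Jensen's inequality and Gaussian concentration yield

$$E\exp\sum_kO_k(\mu_\infty)\le E\exp\sum_kO_k(f)\le e^{CN}. \tag{A.10}$$

*Step 2: the posterior means.* Different scales may misbehave at different dates. We handle this by the Kolmogorov–Seliverstov–Plessner device from the theory of orthogonal series.

Let $\tau_k$ be the first date at which $S_t$ is anchored at $(x,k)$ and $O_k(\mu_t)>K$. Let $\mathcal K=\{k:\tau_k<\infty\}$. For $k\in\mathcal K$, choose a signed normalised second difference $b_k$, of the kind appearing in the definition of $O_k$, such that $b_k(\mu_{\tau_k})>K$. We take the first such functional in a fixed countable dense list, so that it is known at date $\tau_k$. Identify $b_k$ with the element of $H$ that represents it. Then $\|b_k\|\lesssim1$.

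By (5.3), with $e_t=e_{x_{t+1},S_t}$,

$$V:=\sum_{k\in\mathcal K}b_k(\mu_{\tau_k}-\mu_\infty)=-\sum_t\xi_{t+1}w_t,\qquad w_t=\sum_{k:\,\tau_k\le t}b_k(e_t).$$

The coefficient $w_t$ is known at date $t$. Let $P_t$ be the orthogonal projection onto $H_{S_t}$. The non-zero $e_t$ are orthonormal. Moreover $P_\tau e_t$ equals $e_t$ if $\tau\le t$, and zero otherwise. Bessel's inequality gives, along every history,

$$\sum_tw_t^2\le\Big\|\sum_{k\in\mathcal K}P_{\tau_k}b_k\Big\|^2 .$$

For $k<p$ in $\mathcal K$, put $t=\max(\tau_k,\tau_p)$. The projections are nested, so

$$\langle P_{\tau_k}b_k,P_{\tau_p}b_p\rangle=b_k(P_tb_p).$$

Now $S_t$ is anchored at $(x,p)$, by a ball $B(z,r_l)$ say. The functional $b_p$ involves only points of $B(z,r_{p-4})$, and $b_k$ only points of $B(z,r_{k-4})$. So Lemma 5.2(a) applies to a constant multiple of $P_tb_p$, with $i=p-4$, and gives

$$|b_k(P_tb_p)|\lesssim2^{-\gamma(p-k)}.$$

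Summing over $k$ and $p$, we obtain $\sum_tw_t^2\le CN$. The exponential martingale and Fatou's lemma then give $Ee^V\le e^{CN}$.

By construction $K|\mathcal K|\le V+\sum_kO_k(\mu_\infty)$. The number of scales that are not $K$-good is therefore at most

$$K^{-1}\Big(V+\sum_kO_k(\mu_\infty)+\sum_kO_k(f)\Big).$$

By Markov's inequality there is $C'$, depending only on the prior, such that the bracket exceeds $C'N$ with probability at most $3e^{-(d+1)N}$. Take $K\ge\max(1,16C'/\varepsilon)$, and sum over $x\in G_N$.

*Step 3: flat scales.* Let $h_k=(r_k,0,\dots,0)$. The point $x+h_k$ is at distance at least $r_k/2$ from every other point that appears in any of the differences $\Delta_{h_p}f(x)$. The bump argument behind (5.1) shows that, conditionally on all the other differences, $\Delta_{h_k}f(x)$ is normal with standard deviation $\gtrsim r_k^\nu$.

So any given $n$ scales are all $\zeta$-flat with probability at most $(C\zeta)^n$. For $C\zeta<1$, the probability that some $x\in G_N$ has more than $N/8$ flat scales is thus $\lesssim2^{dN}2^N(C\zeta)^{N/8}$. This tends to zero if $\zeta$ is small enough. □
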